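# Beyond Imitation: PAC Learning from Activation Signs That Cannot Be Predicted

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher network can help a student by revealing, during training, which of its ReLU neurons fire. Known distribution-free learners use these signs by learning to predict them, and they need either time exponential in depth or a margin at every neuron. We show that predicting the signs is unnecessary.

Plain and residual ReLU networks of any depth are learnable from signs in time polynomial in their size, the inverse accuracy, and a product of layer norms, with no margin. For residual networks in mean-field scaling, noisy and unordered signs of a few random neurons suffice, and the sample size is independent of dimension, width, and depth. Under cryptographic assumptions, this same class cannot be learned from labels alone, and its signs cannot be predicted. Further lower bounds show that learning becomes hard if the residual branches are polynomially larger or the activation is discontinuous.

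## 1 Introduction

Intermediate supervision is usually explained by decomposition. The teacher exposes its steps, the student learns each step, and the learned steps are composed. Anonymous (2027) develops this explanation for the activation signs of a ReLU network. For input dimension $d$, width $n$, and depth $L$, that paper gives a learner polynomial in $dn^L$ and rules out a general learner polynomial in $d,n,L$. It obtains efficiency at every depth under two assumptions: a norm bound, and a margin for every neuron in the space of path features. It asks what could replace the margin.

The margin is needed because the student has to reproduce every sign. Yet the hardest signs to predict may belong to neurons whose preactivations are nearly zero, and these barely affect the output. The student cannot simply discard them, because a sign does not show how large the preactivation was. We therefore ask:

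*Can a student learn from a trace that it is unable to reproduce?*

It can. Our student runs its own gates, which may disagree with the teacher's on every input, and uses the teacher's signs only to correct them. The analysis bounds the effect of disagreements on the hidden state and never bounds their frequency.

**Our contributions.**

- **No margin, at any depth.** Signs make ReLU networks learnable in time polynomial in a product of layer norms, with an exponent independent of depth (Theorem 1 and Corollary 1).
- **Few, noisy, unordered signs.** For mean-field residual networks with budget $\Lambda$, it suffices to monitor $e^{O(\Lambda)}/\varepsilon^2$ random neurons on $e^{O(\Lambda)}\tilde O(1/\varepsilon^2)$ examples (Theorem 2).
- **Useful but unpredictable traces.** Already at $\Lambda=1$, learning without signs and predicting the signs are both hard (Theorem 3).
- **Limits.** We prove lower bounds for larger branches, discontinuous gates, and a weaker form of the norm bound (Theorem 4).

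**Related work.** The closest work is Anonymous (2027). We adopt its supervision model and its idea of simulating automata with an uninformative trace. Its exponential-time learners give exact agreement without norm bounds. Our guarantees, like its margin theorem, concern numerical error. Joshi et al. (2025a) learn from chains of thought, and Daniely (2026) learns unordered hierarchies of labels that each have a margin. Both predict the intermediate labels. From labels alone, the distribution-free ReLU learners of Goel et al. (2017) take time exponential in $1/\varepsilon$.

We borrow several tools. The path kernel is due to Lakshminarayanan & Singh (2020). Our local update and its margin-free inequality are those of the preference perceptron (Shivaswamy & Joachims, 2012). Training on the student's own rollouts follows Ross et al. (2011), although our teacher cannot be queried on those rollouts. Matching an expert's value without matching its actions is a theme of Abbeel & Ng (2004) and Joshi et al. (2025b). Golowich et al. (2018) use, for generalization bounds, the fact that a small norm product forces most layers to be nearly lossless. Our main new step is to charge the growth of the student's error to the decay of the teacher's signal.

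## 2 Setup: Norm-Bounded Networks and Student Gates

The teacher maps $h^{(0)}=x\in\mathbb R^d$, with $\|x\|\le1$, to
$$z^{(\ell)}=W_\ell h^{(\ell-1)},\qquad h^{(\ell)}=Q_\ell h^{(\ell-1)}+V_\ell\,\sigma(z^{(\ell)}),\qquad f^\star(x)=\langle c,h^{(L)}\rangle, \tag{1}$$
where $\sigma(u)=\max\{u,0\}$. Layer $\ell$ has $n_\ell$ neurons, and $M=\sum_\ell n_\ell$. Plain networks have $Q_\ell=0$ and $V_\ell=I$. Residual networks have $Q_\ell=I$. The *sign trace* consists of the bits $s^{(\ell)}_j=\mathbb 1[z^{(\ell)}_j>0]$.

Every row $w_{\ell,j}$ of $W_\ell$ has norm at most one. The learner knows bounds $\|Q_\ell\|\le q_\ell$, $\|V_\ell\|\le v_\ell$, and $\|c\|\le\Theta$. It also knows integers $1\le k_\ell\le n_\ell$ such that, almost surely, at most $k_\ell$ neurons fire in layer $\ell$. The choice $k_\ell=n_\ell$ is always valid. Define
$$G_\ell=q_\ell+v_\ell\sqrt{k_\ell},\qquad b_\ell=\frac{v_\ell\sqrt{k_\ell}}{G_\ell}\in[0,1],\qquad B=\Theta\prod_{\ell=1}^LG_\ell .$$
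We call $B$ the *norm product* and assume it is positive. Dividing $Q_\ell,V_\ell$ by $G_\ell$ and $c$ by $\Theta$ preserves all signs and divides $f^\star$ by $B$. The resulting *normalized* teacher satisfies
$$\|Q_\ell\|\le1-b_\ell,\qquad \|V_\ell\|\le b_\ell/\sqrt{k_\ell},\qquad\|c\|\le1. \tag{2}$$

Let $\mathcal T_\ell$ be the set of vectors in $\{0,1\}^{n_\ell}$ with at most $k_\ell$ ones. Given any gates $t^{(\ell)}\in\mathcal T_\ell$, the *forced computation* runs the teacher's weights with those gates:
$$\hat h^{(0)}=x,\qquad \hat z^{(\ell)}=W_\ell\hat h^{(\ell-1)},\qquad \hat h^{(\ell)}=Q_\ell\hat h^{(\ell-1)}+V_\ell\big(t^{(\ell)}\odot\hat z^{(\ell)}\big).$$
Taking $t=s$ gives the true computation.

**Proposition 1 (Weighted path features).** *Let $\Psi_0=x$ and*
$$\Psi_\ell=\Big(\sqrt{1-b_\ell},\ \sqrt{b_\ell/k_\ell}\;t^{(\ell)}\Big)\otimes\Psi_{\ell-1}.$$
*Then $\|\Psi_\ell\|\le1$. For a normalized teacher, $\|\hat h^{(\ell)}\|$ is nonincreasing in $\ell$, and $\hat h^{(\ell)}=P_\ell\Psi_\ell$ for a matrix $P_\ell$ of norm at most one that does not depend on $x$ or $t$.*

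The proof is in Appendix A.1. We access these features only through the kernel
$$\langle\Psi_\ell,\Psi'_\ell\rangle=\langle x,x'\rangle\prod_{r\le\ell}\Big(1-b_r+\frac{b_r}{k_r}\langle t^{(r)},t'^{(r)}\rangle\Big). \tag{3}$$

**Conventions.** Vector norms are Euclidean and matrix norms are spectral. The input distribution is arbitrary, examples are i.i.d., and labels are exact. Our predictors are improper and receive only $x$ at test time. Running times count arithmetic operations, including square roots and exponentials.

## 3 What the Student Needs

### 3.1 Signs without margins

**Theorem 1 (Learning in time polynomial in the norm product).** *Let $H=\sum_\ell b_\ell\sqrt{n_\ell/k_\ell}$, $0<\varepsilon<B$, and $0<\delta<1$. Given*
$$N=O\big((1+H^2)(B/\varepsilon)^{58}\log(2/\delta)\big)$$
*labeled examples with sign traces from a teacher of the form (1), a learner running in time $O(N^2(d+M))$ returns $\hat f$ such that $\|\hat f-f^\star\|_{L_2}\le\varepsilon$ with probability at least $1-\delta$.*

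We have not optimized the exponent. When $k_\ell=n_\ell$ we have $H\le L$. If also $q_\ell=1$, then $H\le\ln(B/\Theta)$, so the sample size depends only on the norms and the accuracy parameters.

**Corollary 1 (Plain networks).** *Consider a bias-free plain ReLU network with arbitrary row norms. Let $\beta$ list the products of weights along its input–output paths, and suppose $\|\beta\|\le\Theta$. Then Theorem 1 holds with $B=\Theta\prod_\ell\sqrt{k_\ell}$.*

Theorem 5 of Anonymous (2027) assumes a path margin together with the almost-sure bound
$$\|\beta\|\le\Theta,\qquad \Theta\,\|x\|\prod_\ell\|s^{(\ell)}(x)\|\le B. \tag{4}$$
Corollary 1 removes the margin when the factors in (4) are bounded separately. Theorem 4 shows that (4) by itself does not suffice.

**The learner.** Normalize the teacher by dividing the labels by $B$, and fix a threshold $A_*>0$. Keep one vector $\theta_{\ell,j}$ per neuron and a readout $\theta_{\rm out}$, all initially zero. Process each example as follows.

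1. For $\ell=1,\dots,L$, choose $t^{(\ell)}\in\mathcal T_\ell$ to maximize $\sum_jt_j\langle\theta_{\ell,j},\Psi_{\ell-1}^{\otimes3}\rangle$, where $\Psi_{\ell-1}$ is built from the student's earlier gates. Predict $\hat y=\langle\theta_{\rm out},\Psi_L\rangle$.
2. Read the teacher's signs. With $A_0=0$, compute
$$p_\ell=1-\frac{\langle s^{(\ell)},t^{(\ell)}\rangle}{k_\ell},\qquad A_\ell=\sum_{r\le\ell}b_rp_r,\qquad \omega_\ell=\sqrt{1+p_\ell}\;e^{-13A_\ell}\,\mathbb 1[A_{\ell-1}<A_*].$$
3. Add $\omega_\ell(s^{(\ell)}_j-t^{(\ell)}_j)\Psi_{\ell-1}^{\otimes3}$ to $\theta_{\ell,j}$, and add $\frac12(f^\star(x)-\hat y)\Psi_L$ to $\theta_{\rm out}$.

Only step 1 is run at test time.

*Proof sketch.* Without a margin, a perceptron still controls the weighted average of $\sum_j(s_j-t_j)\hat z_j^3$. If $\hat z=z$, this is the total cubed magnitude of the wrongly gated neurons. In general the signs come from $z$, while the features represent $\hat z$. A layer can therefore multiply the incoming error by a constant, which would cost $2^{O(L)}$ overall.

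This amplification occurs only where the two active sets fail to overlap. The cubed error grows by a factor of at most $1+13b_\ell p_\ell$, while the signal common to the two computations shrinks by a factor of $1-b_\ell p_\ell/2$. The weights $\omega_\ell$ cancel the growth. Once $A_\ell$ reaches $2\ln(B/\varepsilon)$, the common signal is negligible and later layers need no control. Until then, the weights are at least inverse polynomial. Appendix A gives the details.

### 3.2 Few, noisy, unordered signs

A *mean-field network with budget $\Lambda$* has layers
$$h^{(\ell)}=Q_\ell h^{(\ell-1)}+\frac{\Lambda}{M}\sum_{j=1}^{n_\ell}v_{\ell,j}\,\sigma\big(\langle w_{\ell,j},h^{(\ell-1)}\rangle\big), \tag{5}$$
where $Q_\ell$, $v_{\ell,j}$, $w_{\ell,j}$, and $c$ have norm at most one. This is the $1/(nL)$ scaling used for continuous-depth limits (E et al., 2022), and it gives $B\le e^\Lambda$. Here much weaker supervision suffices, at a better rate.

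Call a real random variable $\tilde s_j$ a *$(\nu,\tau)$-record* of neuron $j$, where $\nu\ge1$, if
$$\mathbb E[\tilde s_j\mid x]\in[0,1],\qquad \mathbb E[\tilde s_j^2\mid x]\le\nu,\qquad \mathbb E[\tilde s_j\mid x]=s_j(x)\ \text{ whenever }|z_j(x)|>\tau .$$
Records within an example may be arbitrarily dependent. For instance, a sign may be arbitrary when $|z_j|\le\tau$ and then be flipped with known probability $\phi<1/2$. Subtracting $\phi$ and dividing by $1-2\phi$ gives a record with $\nu=(1-2\phi)^{-2}$.

**Theorem 2 (Learning from a few noisy neurons).** *Let $\Lambda\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose a mean-field teacher supplies labels and $(\nu,\tau)$-records, with its neurons listed in a fixed unknown order. There is a learner that knows $\Lambda$ and $\nu$, reads the records of only $O(e^{10\Lambda}\varepsilon^{-2}\log(2/\delta))$ randomly chosen neurons, and uses*
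$$O\big(\nu e^{9\Lambda}\varepsilon^{-2}\log(2/\varepsilon)\log(2/\delta)\big)$$
*examples. With probability at least $1-\delta$, its predictor satisfies*
$$\mathbb E_x|\hat f(x)-f^\star(x)|\le\varepsilon+2e^{3\Lambda}\tau .$$
*Its running time is polynomial in $d$, $\nu$, $e^\Lambda$, $1/\varepsilon$, and $\log(1/\delta)$.*

The student updates all its gates in parallel for $O(\Lambda+\log(1/\varepsilon))$ rounds, so it never needs their order. The proof is in Appendix B.

## 4 Computational Limitations

Kearns & Valiant (1994) prove the following, assuming that inverting RSA, factoring Blum integers, or deciding quadratic residuosity is hard. Neither polynomial-size acyclic deterministic automata nor polynomial-size constant-depth threshold circuits are weakly learnable, distribution-free, in polynomial time by any efficiently evaluable hypothesis. Below, *hard* means impossible under this assumption for distribution-free learners whose training and prediction times are polynomial in $d$, $M$, and $1/\varepsilon$. The loss is absolute error.

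**Theorem 3 (A useful trace that cannot be predicted).** *For mean-field networks with $\Lambda=1$ and $Q_\ell=I$, both of the following are hard:*

1. *learning $f^\star$ from labels alone;*
2. *learning, from labels and clean ordered traces, to predict the last neuron's sign with error probability $1/8$, even when all earlier signs are supplied at test time.*

Theorem 2 learns this class in polynomial time. Thus the signs change the complexity of learning, and no learner that first reconstructs them can obtain this benefit.

**Theorem 4 (Limits of the tractable regime).** *Learning from labels and clean ordered traces is hard for each of these classes:*

1. *networks (5) with $Q_\ell=I$, one neuron per layer, and branch scale $\Lambda/M=L^{-\alpha}$, for any fixed $\alpha<1$;*
2. *networks (5) with $\Lambda=1$ in which each unit computes $\mathbb 1[\langle w',h\rangle>0]\langle w,h\rangle$ with a separate gating vector $w'$;*
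3. *plain networks that are only required to satisfy (4) with $B=2$.*

*Unconditionally, a statistical-query learner for (5), with access to traces and accuracy $\varepsilon=\Theta(1/\Lambda)$, needs $2^{\Omega(\Lambda)}$ queries or tolerance $2^{-\Omega(\Lambda)}$.*

Branch scale $O(\log L)/L$ is therefore tractable, while $L^{-\alpha}$ is hard for every $\alpha<1$, including the scale $1/\sqrt L$. Part 2 shows that small norms are not enough without the continuity of ReLU. Appendix C proves both theorems.

## 5 Conclusion and Future Work

Activation signs can make deep networks efficiently learnable even when no efficient student can predict them. Continuity and layerwise norm bounds take the place of a margin.

Three questions remain. The exponent in Theorem 1 is large, and we do not know whether the rate of Theorem 2 extends to plain networks. Our exponential lower bound in $\Lambda$ covers only statistical queries. Finally, we do not know whether spectral bounds on the residual branches suffice without the factor $\sqrt{k_\ell}$.

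## Appendix A. Learning without margins: proofs

The teacher is normalized throughout A.1–A.3. Within a layer, we omit the index $\ell$ where it is clear.

### A.1 Proof of Proposition 1

Each new tensor factor has squared norm at most $(1-b)+b=1$, so $\|\Psi_\ell\|\le1$. Since $\|t\odot\hat z\|\le\sqrt k\,\|\hat h^{(\ell-1)}\|$, the bounds (2) give $\|\hat h^{(\ell)}\|\le\|\hat h^{(\ell-1)}\|$.

Let $P_0=I$, and define $P_\ell$ on block vectors by
$$P_\ell(\psi_0,\dots,\psi_n)=\frac{QP_{\ell-1}\psi_0}{\sqrt{1-b}}+\sqrt{\frac kb}\;V\big(\langle w_j,P_{\ell-1}\psi_j\rangle\big)_{j=1}^n .$$
If a denominator vanishes, so does the corresponding matrix $Q$ or $V$, and we omit that term. By induction, $P_\ell\Psi_\ell=\hat h^{(\ell)}$, and the displayed vector has norm at most
$$\sqrt{1-b}\,\|\psi_0\|+\sqrt b\,\Big(\sum_{j\ge1}\|\psi_j\|^2\Big)^{1/2}\le\|\psi\|.\qquad\square$$

### A.2 Error growth and signal decay

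Fix an input and arbitrary gates $t^{(\ell)}\in\mathcal T_\ell$. Set $\rho_0=0$, and at layer $\ell$ define
$$y_j=\begin{cases}\rho_{\ell-1}&s_j=t_j=1,\\ z_j&s_j=1,\ t_j=0,\\ |\hat z_j|&s_j=0,\ t_j=1,\\ 0&s_j=t_j=0,\end{cases}\qquad \rho_\ell=(1-b)\rho_{\ell-1}+\frac{b\|y\|}{\sqrt k},\qquad D_\ell=\sum_j(s_j-t_j)\hat z_j^3 .$$

**Lemma 1.** *For every $\ell\ge1$:*

(a) $\|h^{(\ell)}-\hat h^{(\ell)}\|\le\rho_\ell$;

(b) $\|h^{(\ell)}\|\le\rho_\ell+e^{-A_\ell/2}$;

(c) $\rho_\ell^3\le(1+13b_\ell p_\ell)\rho_{\ell-1}^3+4b_\ell\sqrt{1+p_\ell}\,D_\ell/k_\ell$.

*Proof.* Parts (a) and (b) hold at $\ell=0$, and we argue by induction. Write $\rho=\rho_{\ell-1}$.

(a) The induction hypothesis gives $|z_j-\hat z_j|\le\rho$. Hence $|s_jz_j-t_j\hat z_j|\le y_j$ in all four cases, and (2) gives the claim.

(b) Let $u=e^{-A_{\ell-1}/2}$. On the $(1-p)k$ coordinates with $s_j=t_j=1$, we have $\sigma(z_j)\le\rho+u=y_j+u$. Elsewhere, $\sigma(z_j)\le y_j$. Thus $\|\sigma(z)\|\le\|y\|+u\sqrt{(1-p)k}$, and
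$$\|h^{(\ell)}\|\le\rho_\ell+u\big(1-b+b\sqrt{1-p}\big)\le\rho_\ell+u(1-bp/2)\le\rho_\ell+e^{-A_\ell/2}.$$

(c) Suppose $s_j=1$ and $t_j=0$. Then $0<z_j\le\hat z_j+\rho$. The identity $4(a^3+\rho^3)-(a+\rho)^3=3(a+\rho)(a-\rho)^2$, applied with $a=\hat z_j$, gives
$$y_j^3\le4\hat z_j^3+4\rho^3.$$
Suppose instead that $s_j=0$ and $t_j=1$. Then $\hat z_j\le\rho$, and checking the two signs of $\hat z_j$ gives
$$y_j^3\le-4\hat z_j^3+5\rho^3.$$
Each kind of disagreement occurs on at most $pk$ coordinates. Adding the $(1-p)k$ common coordinates yields
$$\frac1k\sum_jy_j^3\le(1+8p)\rho^3+\frac{4D_\ell}{k}.$$
The support of $y$ has size at most $(1+p)k$, so Hölder's inequality gives $(\|y\|/\sqrt k)^3\le\sqrt{1+p}\,\frac1k\sum_jy_j^3$. By convexity,
$$\rho_\ell^3\le(1-b)\rho^3+b\sqrt{1+p}\,\big((1+8p)\rho^3+4D_\ell/k\big).$$
Finally, $\sqrt{1+p}\,(1+8p)\le(1+p/2)(1+8p)\le1+13p$ for $p\in[0,1]$. $\square$

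### A.3 Proof of Theorem 1

Let $\eta\in(0,1)$. Run the learner with $A_*=2\ln(1/\eta)$ on
$$m=\big\lceil\max\{(8e^{13}H)^2\eta^{-58},\ \eta^{-2}\}\big\rceil$$
examples. A subscript $i$ refers to the $i$th example and the gates chosen on it. The first four steps below hold for every input sequence that satisfies the assumptions of Section 2.

**The perceptron inequality.** Fix a layer. One update increases $\sum_j\|\theta_{\ell,j}\|^2$ by
$$2\omega_\ell\sum_j(s_j-t_j)\langle\theta_{\ell,j},\Psi_{\ell-1}^{\otimes3}\rangle+\omega_\ell^2\|s-t\|^2\|\Psi_{\ell-1}\|^6 .$$
The first term is nonpositive, because $t$ is a maximizer over $\mathcal T_\ell$ and $s\in\mathcal T_\ell$. The second is at most $2\cdot2k_\ell$. The final vectors therefore satisfy $\sum_j\|\theta_{\ell,j}\|^2\le4k_\ell m$.

By Proposition 1, $\hat z_j^3=\langle u_j^{\otimes3},\Psi_{\ell-1}^{\otimes3}\rangle$, where $u_j=P_{\ell-1}^\top w_{\ell,j}$ has norm at most one. The same $u_j$ works for every example, whatever gates the student chose. By Cauchy–Schwarz,
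$$\sum_{i=1}^m\omega_{\ell,i}D_{\ell,i}=\sum_j\langle u_j^{\otimes3},\theta_{\ell,j}\rangle\le2\sqrt{n_\ell k_\ell m}. \tag{6}$$

**Error up to the stopping layer.** For one example, let $\ell_*\in\{1,\dots,L\}$ be the last layer with $A_{\ell_*-1}<A_*$, and write $\rho_*=\rho_{\ell_*}$. Then $A_{\ell_*}\le A_*+1$, and $\omega_\ell=0$ for $\ell>\ell_*$. Multiply Lemma 1(c) by $e^{-13A_\ell}$, use $1+13b_\ell p_\ell\le e^{13b_\ell p_\ell}$, and sum over $\ell\le\ell_*$. The sum telescopes and gives
$$e^{-13(A_*+1)}\rho_*^3\le e^{-13A_{\ell_*}}\rho_*^3\le4\sum_{\ell=1}^L\frac{b_\ell}{k_\ell}\,\omega_\ell D_\ell .$$
Averaging over examples and applying (6),
$$\frac1m\sum_i\rho_{*,i}^3\le\frac{8e^{13}\eta^{-26}H}{\sqrt m}\le\eta^3. \tag{7}$$

**Error after the stopping layer.** Let $r^\circ=f^\star(x)-\langle c,\hat h^{(L)}\rangle$. If $\ell_*=L$, then $|r^\circ|\le\rho_*$. Otherwise $A_{\ell_*}\ge A_*$. The true and forced states both have nonincreasing norm, so Lemma 1(a) and (b) give
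$$|r^\circ|\le\|h^{(\ell_*)}\|+\|\hat h^{(\ell_*)}\|\le2\|h^{(\ell_*)}\|+\rho_*\le3\rho_*+2\eta .$$
By (7), the root mean square of $\rho_{*,i}$ is at most $\eta$. Hence $\frac1m\sum_i(r_i^\circ)^2\le25\eta^2$.

**The readout.** We use the Widrow–Hoff argument of Cesa-Bianchi et al. (1996). Let $u=P_L^\top c$, so that $\|u\|\le1$ and $r^\circ=f^\star(x)-\langle u,\Psi_L\rangle$. Put $r=f^\star(x)-\hat y$. One update decreases $\|\theta_{\rm out}-u\|^2$ by at least
$$r(r-r^\circ)-r^2/4\ \ge\ r^2/2-(r^\circ)^2 .$$
Summing gives $\frac1m\sum_ir_i^2\le50\eta^2+2/m\le52\eta^2$.

**From online to PAC guarantees.** Take the predictor held just before a uniformly random step, and clip it to $[-1,1]$. The predictor held before step $i$ is independent of example $i$, so the expected squared risk is at most $52\eta^2$.

Repeat independently $\lceil\log_2(2/\delta)\rceil$ times. By Markov's inequality, with probability at least $1-\delta/2$ some run has risk at most $104\eta^2$. Select the best run on $O(\eta^{-4}\log(2/\delta))$ fresh labeled examples. By Hoeffding's inequality, its risk is at most $121\eta^2$, with overall probability at least $1-\delta$. Set $\eta=\varepsilon/(11B)$ and multiply the predictor by $B$.

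**Computational cost.** Store each example with its student gates and update coefficients. By (3), its contributions to all scores on a new input cost $O(d+M)$ operations. Maximizing over $\mathcal T_\ell$ means selecting up to $k_\ell$ of the largest positive scores. This gives the stated running time. $\square$

### A.4 Proof of Corollary 1

Process the layers in order. Divide each nonzero row by its norm, and multiply that neuron's outgoing weights by the same number. For a zero row, set the outgoing weights to zero. These operations preserve $f^\star$, all signs, and $\beta$.

By induction on the layer, the squared weight products of the paths ending at any neuron with a nonzero row now sum to one. Thus $\|c\|=\|\beta\|\le\Theta$. Apply Theorem 1 with $q_\ell=0$ and $v_\ell=1$. $\square$

## Appendix B. Proof of Theorem 2

**Sampling neurons.** In (5), every hidden state has norm at most $e^\Lambda$. Treat the output as one more preactivation. Expanding the skip connections gives
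$$z_j=\langle a_j,x\rangle+\frac\Lambda M\sum_{j'=1}^M\gamma_{jj'}\sigma(z_{j'}),\qquad\|a_j\|\le1,\quad|\gamma_{jj'}|\le1,\quad|z_j|\le e^\Lambda,$$
where $\gamma_{jj'}=0$ unless $j'$ lies in an earlier layer than $j$.

Sample $K$ neurons uniformly with replacement, and put $\lambda=\Lambda/K$. For the analysis only, number them $1,\dots,K$ in layer order, and give the output index $K+1$. Define $\Delta_j$ by
$$z_j=\langle a_j,x\rangle+\lambda\sum_{j'<j}\gamma_{jj'}\sigma(z_{j'})+\Delta_j, \tag{8}$$
and let $\bar\Delta_j=\mathbb E_x|\Delta_j|$.

We bound these errors by Maurey's sampling argument (see Barron, 1993). Before sorting, fix $x$ and condition on one draw. Its error has the form $\lambda\big(\mu+\sum_{r=1}^{K-1}(\mu-X_r)\big)$, where the $X_r$ are i.i.d. with mean $\mu$ and $|X_r|\le e^\Lambda$. The second moment is at most $\Lambda^2e^{2\Lambda}/K$. The same bound holds for the output, whose error has $K$ centered terms. Averaging over the choice of neurons,
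$$\mathbb E\,\bar\Delta_{K+1}\le\frac{\Lambda e^\Lambda}{\sqrt K},\qquad \mathbb E\Big[\lambda\sum_{j\le K}\bar\Delta_j\Big]\le\frac{\Lambda^2e^\Lambda}{\sqrt K}. \tag{9}$$

**Features that ignore the order.** For $t\in\{0,1\}^K$, define
$$\zeta_j(x,t)=\langle a_j,x\rangle+\lambda\sum_{j'<j}\gamma_{jj'}t_{j'}\zeta_{j'}(x,t),\qquad \Xi(x,t)=\Big(\lambda^{|S|/2}x\prod_{j\in S}t_j\Big)_{S\subseteq[K]}.$$
Each set $S\subseteq[j-1]$ determines one increasing path into $j$. Unrolling the recursion therefore gives $\zeta_j=\langle u_j,\Xi\rangle$, where block $S$ of $u_j$ has norm at most $\lambda^{|S|/2}$. Both $\|u_j\|^2$ and $\|\Xi\|^2$ are at most $(1+\lambda)^K\le e^\Lambda$. The kernel of $\Xi$ is $\langle x,x'\rangle\prod_j(1+\lambda t_jt'_j)$, which can be evaluated without knowing the order.

**The learner.** Start with $t^{(0)}\equiv0$. In round $r=1,\dots,R$, draw $m$ fresh examples and let $\Xi_i=\Xi(x_i,t^{(r-1)}(x_i))$. For each sampled neuron $j$, start at $\theta_{j,1}=0$ and run
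$$t_{j,i}=\mathbb 1[\langle\theta_{j,i},\Xi_i\rangle>0],\qquad\theta_{j,i+1}=\theta_{j,i}+(\tilde s_{j,i}-t_{j,i})\,\Xi_i .$$
Choose $I\in[m]$ uniformly, and set $t_j^{(r)}(x)=\mathbb 1[\langle\theta_{j,I},\Xi(x,t^{(r-1)}(x))\rangle>0]$.

Condition on the sampled neurons. With expectations over training and a fresh input, define
$$\rho_j^{(r)}=\mathbb E\big|z_j-\zeta_j(x,t^{(r)}(x))\big|,\qquad g_j^{(r)}=\mathbb E\big[(s_j-t_j^{(r)})z_j\big]=\mathbb E\big|(s_j-t_j^{(r)})z_j\big| .$$

**One round.** Let $\pi_j(x)=\mathbb E[\tilde s_j\mid x]$. Since $\pi_j\in[0,1]$, we have $(\pi_j(x_i)-t_{j,i})\langle\theta_{j,i},\Xi_i\rangle\le0$ and $\mathbb E(\tilde s_{j,i}-t_{j,i})^2\le\nu+1\le2\nu$. Hence $\mathbb E\|\theta_{j,m+1}\|^2\le2\nu e^\Lambda m$. Because $\theta_{j,i}$ is independent of $x_i$,
$$\mathbb E\big[(\pi_j-t_j^{(r)})\,\zeta_j(x,t^{(r-1)}(x))\big]=\frac{\mathbb E\langle u_j,\theta_{j,m+1}\rangle}{m}\le e^\Lambda\sqrt{2\nu/m}.$$
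Now use the identity
$$(s-t)z=(\pi-t)\zeta+(\pi-t)(z-\zeta)+(s-\pi)z .$$
Its last term is at most $\tau$, and $|\pi-t|\le1$. With $\eta=\tau+e^\Lambda\sqrt{2\nu/m}$, we obtain $g_j^{(r)}\le\rho_j^{(r-1)}+\eta$.

Subtract the recursion for $\zeta_j$ from (8), using $\sigma(z)-t\zeta=(s-t)z+t(z-\zeta)$. For every $j\le K+1$ and $r\ge1$,
$$\rho_j^{(r)}\le\bar\Delta_j+\lambda\sum_{j'<j}\big(\rho_{j'}^{(r)}+\rho_{j'}^{(r-1)}+\eta\big). \tag{10}$$

**Contraction.** As in the usual analysis of Picard iteration, introduce the weighted norm $\|\rho\|_*=\lambda\sum_{j\le K}(1+3\lambda)^{-j}|\rho_j|$. For every $j'\ge0$,
$$\lambda\sum_{j>j'}(1+3\lambda)^{-j}\le\tfrac13(1+3\lambda)^{-j'}.$$
Thus (10) implies
$$\|\rho^{(r)}\|_*\le\|\bar\Delta\|_*+\tfrac13\big(\|\rho^{(r)}\|_*+\|\rho^{(r-1)}\|_*+\eta/3\big).$$
Since $\|\rho^{(0)}\|_*\le(e^\Lambda+1)/3\le e^\Lambda$, rearranging and iterating gives
$$\|\rho^{(r)}\|_*\le2^{-r}e^\Lambda+3\|\bar\Delta\|_*+\eta/3 .$$
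Apply (10) to the output, using $(1+3\lambda)^K\le e^{3\Lambda}$:
$$\rho_{K+1}^{(R)}\le\bar\Delta_{K+1}+e^{3\Lambda}\big(3\cdot2^{-R}e^\Lambda+6\|\bar\Delta\|_*+\eta\big). \tag{11}$$

**Readout and accounting.** On $m$ more examples, run online subgradient descent for absolute loss on the features $\Xi(x,t^{(R)}(x))$, starting at zero with step size $1/\sqrt m$. Its average regret against $u_{K+1}$ is at most $(\|u_{K+1}\|^2+\max\|\Xi\|^2)/(2\sqrt m)\le e^\Lambda/\sqrt m$ (Zinkevich, 2003). By (9), (11), and $\Lambda^2\le e^\Lambda$, a uniformly random iterate has expected error at most
$$e^{3\Lambda}\tau+O\Big(e^{4\Lambda}2^{-R}+e^{5\Lambda}/\sqrt K+e^{4\Lambda}\sqrt{\nu/m}\Big).$$
The second term is at most $\varepsilon/4$ for suitable $R=O(\Lambda+\log(2/\varepsilon))$, $K=O(e^{10\Lambda}/\varepsilon^2)$, and $m=O(\nu e^{8\Lambda}/\varepsilon^2)$.

Clip to $[-e^\Lambda,e^\Lambda]$ and repeat $\lceil\log_2(2/\delta)\rceil$ times with fresh neurons and examples. As in A.3, Markov's inequality and validation on $O(e^{2\Lambda}\varepsilon^{-2}\log(2/\delta))$ labels give the claimed error. Each run uses $(R+1)m$ examples and, in kernel form, $O(R^2m^2(d+K))$ operations. $\square$

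## Appendix C. Hardness proofs

A *ReLU circuit* is a bias-free acyclic network in which a neuron may read all inputs and all earlier neurons. We encode $x\in\{0,1\}^T$ as $\bar x=(1,x)/(T+1)$. By homogeneity, we may describe a circuit on $(1,x)$ and divide its values by $T+1$. Hard targets are padded to a common known size, and all weights below are rationals of polynomial length.

We use one observation repeatedly. If a target takes values in $\{0,a\}$, then thresholding a predictor with absolute error $a/16$ at $a/2$ gives classification error at most $1/8$.

### C.1 Two constructions

**Lemma 2 (Embedding).** *Let a ReLU circuit with $N$ neurons and depth at most $D$ compute $g$. Suppose all incoming weight vectors, including the output's, have norm at most $U$. Let $r\ge1$ be an integer, let $0<\Lambda\le UN$, and put $\kappa=\Lambda/(UN)$. There is a mean-field network with budget $\Lambda$, $Q_\ell=I$, and $rN$ single-neuron layers that maps $(\bar x,0)$ to $\kappa^Dg(\bar x)/U$. Its trace is the circuit's trace with each sign repeated $r$ times.*

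*Proof.* Reserve one additional coordinate for each neuron $j$. It will store $\kappa^{D_j}\sigma(z_j)$, where $D_j$ is the neuron's depth and inputs have depth zero.

Process the neurons in order. For neuron $j$, use $r$ layers that read coordinate $i$ with weight $\kappa^{D_j-1-D_i}w_{ji}/U$ and write with the unit vector of coordinate $j$. The read vector has norm at most one. Together these layers add $(\Lambda/N)\kappa^{D_j-1}\sigma(z_j)/U=\kappa^{D_j}\sigma(z_j)$. For the output, use weights $\kappa^{D-D_i}c_i/U$. $\square$

**Lemma 3 (Automata with a public trace).** *Let $\mathcal A$ be an automaton on $\{0,1\}^T$ with $S\ge2$ states, whose transitions may depend on position. A ReLU circuit with $N=4ST$ and $U=5S$ computes $\mathcal A(x)$ on $(1,x)$, and its signs can be computed from $x$ without knowing $\mathcal A$.*

*Proof.* Let $a^{(i)}\in\{0,1\}^S$ indicate the state after $i$ steps. The initial vector is linear in the constant input. For $b\in\{0,1\}$, put $\xi_{i,b}=(2b-1)(4x_i-2)$, which equals $2$ if $x_i=b$ and $-2$ otherwise.

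For each $i$, $b$, and state $q$, create the neurons $\sigma(a_q^{(i-1)}+\xi_{i,b})$ and $\sigma(\xi_{i,b})$. Both fire exactly when $x_i=b$, and their difference is $\mathbb 1[x_i=b]\,a_q^{(i-1)}$. Every coordinate of $a^{(i)}$ is a sum of such differences, and so is the output. Each squared weight norm is at most $4S+25\le U^2$. $\square$

The *extended circuit* has one further neuron, whose preactivation is the output. Its sign is $\mathcal A(x)$, so the whole extended trace can be computed from a labeled example $(x,\mathcal A(x))$.

### C.2 Proof of Theorem 3

**Part 1.** For integer $u$, we have $\mathbb 1[u\ge1]=\sigma(u)-\sigma(u-1)$. The hard threshold circuits, whose weights are polynomially bounded integers, therefore become constant-depth ReLU circuits with polynomial $N$ and $U$. Lemma 2 with $\Lambda=r=1$ scales their output by a known inverse polynomial. A label-only learner would learn these circuits in polynomial time.

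**Part 2.** Embed the extended circuit with $\Lambda=r=1$, and set the readout to zero. Labeled examples of $\mathcal A$ then generate complete training examples. At test time, every sign but the last can be computed from $x$. A predictor for the last sign is therefore a predictor for $\mathcal A$. $\square$

### C.3 Proof of Theorem 4

**Part 1.** Embed the circuit of Lemma 3 with $\Lambda=UN$. Choose a polynomially large $r$ so that $L=rN$ satisfies $\Lambda/L\le L^{-\alpha}$. Shrinking the write vectors lets us take the scale to be exactly $L^{-\alpha}$. The trace is public and the output is $\mathcal A(x)/(U(T+1))$, so inverse-polynomial accuracy learns $\mathcal A$.

**Part 2.** Embed the extended circuit with $\Lambda=r=1$. Keep the last unit's gate, but change its content to the constant input coordinate. All other units have $w'=w$. Reading the coordinate written by the last unit gives $\mathcal A(x)/((4ST+1)(T+1))$. Labeled examples again generate the traces, and inverse-polynomial accuracy learns $\mathcal A$.

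**Part 3.** Copy the inputs from layer to layer to turn the extended circuit into a plain network with $L_0=T+1$ layers and width at most $J=4S+T+1$. The added signs are public. Divide all weights by $U$. The rows now have norm at most one, and on $(1,x)$ the final neuron has value $U^{-L_0}\mathcal A(x)$.

Choose a perfect square $n\ge JL_0$ and an integer $L_1$ with $2^{L_1-1}\ge(U\sqrt n)^{L_0}$, both polynomial in $T$. Put $L=L_0+L_1+1$, and add two groups of neurons.

- A *carrier* has $n$ neurons in each of layers $1,\dots,L-1$. Those in its first layer copy the constant input. Later ones put weight $n^{-1/2}$ on each carrier neuron of the preceding layer.
- An *amplifier* has $4n$ neurons in each of layers $L_0+1,\dots,L-1$. Those in its first layer copy the automaton's final neuron. Later ones put weight $(4n)^{-1/2}$ on each amplifier neuron of the preceding layer.

In layer $L-1$, a carrier neuron has value $C=n^{(L-2)/2}$. An amplifier neuron has value $C'=\mathcal A(x)C/\gamma$, where $\gamma=(U\sqrt n)^{L_0}/2^{L_1-1}\le1$. Let layer $L$ consist of the single neuron $\sigma((C-\gamma C')/2)$, with readout $\Theta=n^{-(L-1)/2}$. On the scaled input,
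$$f^\star(\bar x)=\frac{1-\mathcal A(x)}{2\sqrt n\,(T+1)} .$$

All rows have norm at most one, so $\|\beta\|\le\Theta$. If $\mathcal A(x)=1$, the last layer is inactive and the product in (4) is zero. If $\mathcal A(x)=0$, the amplifier is inactive, and
$$\Theta\|\bar x\|\prod_\ell\|s^{(\ell)}\|\le(1+J/n)^{L_0/2}\le\sqrt e<2 .$$
Thus (4) holds with $B=2$. The trace can be computed from $(x,\mathcal A(x))$, so a learner for this class would learn $\mathcal A$.

**Statistical queries.** The parity of any subset of $T$ bits has a two-state automaton with position-dependent transitions. Lemmas 2 and 3 embed it with $\Lambda=80T$, output scale $1/(10(T+1))$, and a public trace. Every statistical query about a traced example is therefore a statistical query about a labeled parity example. Accuracy $1/(160(T+1))$ would learn parities under the uniform distribution to error $1/8$. This requires $2^{\Omega(T)}$ queries or tolerance $2^{-\Omega(T)}$ (Blum et al., 1994). $\square$
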